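\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\title{On the Optimality of Principal Components: \\ Linsker's Infomax Theorem for Nonlinear Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The infomax principle selects the encoder whose noisy output carries the most information about its input. For Gaussian data, the best \emph{linear} encoder of bounded gain is given by principal component analysis (PCA). Can a nonlinear encoder with the same gain and the same number of outputs do better? We prove that it cannot, in any dimension and at any noise level. The conclusion also holds for probabilistic PCA with an arbitrary latent distribution, provided that the latent dimension does not exceed the number of outputs. This condition is sharp. Under a gap condition, the optimal encoder is unique up to a rigid motion and satisfies a dimension-free stability bound. For Gaussian data we also determine the best concave upper bound on mutual information in terms of the average Fisher Information Matrix (FIM) and the number of outputs. It shows that infomax has only affine maximizers under every symmetric convex penalty on the squared singular values of the Jacobian.
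\end{abstract}

\section{Introduction}

Linsker's infomax principle \cite{linsker88,linsker89} is one of the oldest objectives for unsupervised learning, and it underlies methods from independent component analysis \cite{bell} to deep representation learning \cite{hjelm}. Its founding result concerns a linear map from $n$ Gaussian inputs to $m<n$ noisy outputs: when the gain is bounded, the most informative map extracts the leading $m$ principal components. Modern encoders are nonlinear, and their gain is controlled by a Lipschitz constraint \cite{miyato} or a Jacobian penalty \cite{rifai}. We ask whether Linsker's solution remains the global optimum over all such encoders. To our knowledge, this question has not been answered.

The closest results for nonlinear encoders do not use the number of outputs. Aishwarya and Li \cite{aishwarya} proved that no contraction transmits more information through Gaussian noise than the identity map. Efroimovich's inequality \cite{efroimovich} and its extensions \cite{aras} bound mutual information by the average Fisher information, which can have rank $n$ even if $m=1$. Pensia, Jog and Loh \cite{pensia} proved Gaussian optimality for a Fisher-regularized bottleneck whose features have unrestricted dimension. The classical analyses of nonlinear infomax \cite{nadal,brunel} concern the limits of low noise or many units. For non-Gaussian data, PCA can lose even to another linear projection \cite{chang}.

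We answer the question and identify a large class of non-Gaussian data with the same answer. Our contributions are the following.
\begin{enumerate}
\item We strengthen Efroimovich's inequality for Gaussian inputs so that it accounts for the number of outputs (Theorem~\ref{thm:fisher}). This solves nonlinear infomax under convex spectral penalties (Theorem~\ref{thm:penalty}).
\item We prove that PCA is optimal among all $1$-Lipschitz encoders with $m$ outputs, for every Gaussian input and for every $m$-dimensional signal observed in isotropic Gaussian noise. We also prove uniqueness and stability (Theorem~\ref{thm:main}).
\item We show that the conclusions can fail if the signal has dimension $m+1$, or if the encoder controls its own noise level (Propositions~\ref{prop:simplex} and~\ref{prop:hetero}).
\end{enumerate}

\section{Theoretical Framework}

\subsection{The Encoder as a Gaussian Channel}

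Logarithms are natural, $h$ is differential entropy, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For a random vector or matrix, $\Var(U)=\E\|U-\E U\|^2$. The letter $N$, with or without indices, denotes a standard Gaussian vector of the appropriate dimension, independent of the variables introduced before it.

\begin{assumption}[Noisy Representation]
\label{ass:channel}
The data $X\in\R^n$ are represented by $Y=f(X)+\tau N$, where $f:\R^n\to\R^m$ is locally Lipschitz, $1\le m<n$, and $\tau>0$ is fixed.
\end{assumption}

We write $C_\tau(U)=I(U;U+\tau N)$, so that $I(X;Y)=C_\tau(f(X))$. The $m\times n$ Jacobian $\nabla f$ exists almost everywhere, and the score of the channel is $\nabla_x\log p(Y|x)=\nabla f(x)^\top N/\tau$.

\begin{definition}[Average FIM]
The average Fisher Information Matrix of the encoder is the second moment of this score:
\[
\bar G=\tau^{-2}\,\E\big[\nabla f(X)^\top\nabla f(X)\big].
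\]
\end{definition}

We use three known inequalities.

\emph{The Gaussian Poincar\'e inequality} holds in the following refined form (see, e.g., \cite{goldstein}). If $W$ is standard Gaussian and $g$ is locally Lipschitz with $\E\|\nabla g(W)\|^2<\infty$, then
\begin{equation}
\label{eq:poincare}
\Var(g(W))\le\tfrac12\E\|\nabla g(W)\|^2+\tfrac12\|\E\nabla g(W)\|^2\le\E\|\nabla g(W)\|^2 .
\end{equation}
Indeed, if $v_j$ is the squared norm of the degree-$j$ Hermite component of $g$, the first two expressions are $\sum_{j\ge1}v_j$ and $v_1+\sum_{j\ge2}jv_j/2$. The last inequality is strict unless $g$ is affine.

\emph{The logarithmic Sobolev inequality} \cite{stam,carlen} applies to a positive, locally Lipschitz density $q$ on $\R^k$ with finite second moment and finite Fisher information. For all $c_1,\dots,c_k>0$,
\begin{equation}
\label{eq:lsi}
h(q)\ge\frac12\sum_{i=1}^k\Big[\log\frac{2\pi e}{c_i}+1-\frac1{c_i}\int(\partial_i\log q)^2q\Big].
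\end{equation}
Equality holds only if $q$ is Gaussian with covariance $\diag(1/c_i)$ \cite{carlen}.

\emph{The entropic Kneser--Poulsen theorem} of Aishwarya and Li \cite{aishwarya} states that if $U$ has finite second moment and $g$ is $1$-Lipschitz, then
\begin{equation}
\label{eq:kp}
C_\tau(g(U))\le C_\tau(U).
\end{equation}
It is stated there as $h(g(U)+\tau N)\le h(U+\tau N)$ for maps of a Euclidean space into itself. Padding with zero coordinates gives \eqref{eq:kp} for arbitrary dimensions.

The next lemma records two standard bounds. The first counts output dimensions. The second, which is Efroimovich's inequality, counts input dimensions.

\begin{lemma}[Output and Input Bounds]
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $U\in\R^m$ has finite second moment and $S$ is any random variable, then
\[
I(U;U+\tau N\mid S)\le\frac m2\log\Big(1+\frac{\E\Var(U|S)}{m\tau^2}\Big).
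\]
\item[(b)] If $V\sim\mathcal N(0,I_k)$ and $g$ is locally Lipschitz with $a_i=\E\|\partial_ig(V)\|^2<\infty$, then
\[
I(V;g(V)+N)\le\frac12\sum_{i=1}^k\log(1+a_i).
\]
Equality holds only if $g$ is affine.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The isotropic Gaussian maximizes entropy at a given total variance. Apply this conditionally on $S$ and use Jensen's inequality.

(b) Let $Y=g(V)+N$. The posterior density of $V$ is
\[
q_y(v)\propto\exp\big(-\tfrac12\|v\|^2-\tfrac12\|y-g(v)\|^2\big).
\]
The variable $\partial_i\log q_Y(V)=-V_i+\langle N,\partial_ig(V)\rangle$ has second moment $1+a_i$. Apply \eqref{eq:lsi} to $q_y$ with $c_i=1+a_i$ and average over $y$. This gives $h(V|Y)\ge\frac12\sum_i\log(2\pi e/(1+a_i))$, which is the claimed bound.

If equality holds, almost all the $q_y$ are Gaussian with the same covariance. Then $\log q_y(v)-\log q_{y'}(v)=\langle y-y',g(v)\rangle+\mathrm{const}$ is affine in $v$ for almost all $y,y'$. Hence $g$ is affine.
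\end{proof}

\subsection{The Pooled Spectrum}

A nonlinear encoder can spread its Fisher information over all $n$ input directions. To account for its $m$ outputs, we keep the largest eigenvalues and pool the rest. This operation is due to Nikolov \cite{nikolov}, who used it for subdeterminant maximization.

\begin{definition}[Pooled Spectrum]
\label{def:pool}
Let $a\in[0,\infty)^n$, and sort it so that $a_1\ge\dots\ge a_n$. Let $k$ be the least integer in $\{0,\dots,m-1\}$ such that
\[
a_{k+1}\le b:=\frac1{m-k}\sum_{i>k}a_i .
\]
Set $\hat a=(a_1,\dots,a_k,b,\dots,b)\in\R^m$ and
\[
\Gamma_m(a)=\frac12\sum_{i=1}^m\log(1+\hat a_i).
\]
\end{definition}

The condition holds for $k=m-1$, so $k$ exists. If $k\ge1$, minimality gives $(m-k+1)a_k>a_k+(m-k)b$, that is, $a_k>b$. When padded with zeros, $\hat a$ \emph{majorizes} $a$: the totals agree, and each partial sum of $\hat a$ is at least the corresponding partial sum of $a$.

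\begin{lemma}[Tangent Bound]
\label{lem:tangent}
Let $c_1\ge\dots\ge c_m\ge0$, and put $u_i=1/(1+c_{\min(i,m)})$ for $1\le i\le n$. For every $a\in[0,\infty)^n$, sorted or not,
\[
2\Gamma_m(a)\le\sum_{i=1}^m\big[\log(1+c_i)-u_ic_i\big]+\sum_{i=1}^nu_ia_i .
\]
\end{lemma}

\begin{proof}
The $u_i$ are nondecreasing, so sorting $a$ in decreasing order does not increase the right side. Majorization and summation by parts then give $\sum_{i\le m}u_i\hat a_i\le\sum_{i\le n}u_ia_i$. Finally, $\log(1+\hat a_i)\le\log(1+c_i)+u_i(\hat a_i-c_i)$ by concavity.
\end{proof}

\section{Analysis of Nonlinear Infomax}

\subsection{The Infomax Objective}

Without a limit on the gain of $f$, rescaling would overcome the noise. We study the constrained problem
\begin{equation}
\label{eq:constrained}
\text{maximize } I(X;Y)\quad\text{over $1$-Lipschitz maps } f:\R^n\to\R^m,
\end{equation}
and the penalized problem
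\begin{equation}
\label{eq:penalized}
\text{maximize } I(X;Y)-\E\Psi\big(s_1(X),\dots,s_m(X)\big).
\end{equation}
Here $s_1(x)\ge\dots\ge s_m(x)$ are the squared singular values of $\nabla f(x)$, and $f$ ranges over locally Lipschitz maps with finite expected penalty.

Suppose that $X\sim\mathcal N(0,\Sigma)$ with $\Sigma=\diag(\lambda_1,\dots,\lambda_n)$ in decreasing order. A linear encoder $A$ transmits $\frac12\log\det(I+A\Sigma A^\top/\tau^2)$. Neither of the two obvious extensions of this formula solves the nonlinear problem.

The first is the upper bound $\frac12\log\det(I+\Cov(f(X))/\tau^2)$, which PCA does not maximize. The $1$-Lipschitz map $f(x)=(\max(x_1,0),\max(-x_1,0))$ has covariance eigenvalues $\lambda_1/2$ and $\lambda_1(1/2-1/\pi)$. It beats two-dimensional PCA on this bound when $\lambda_1$ is large.

The second is $\frac12\E\log\det(I+\nabla f\,\Sigma\,\nabla f^\top/\tau^2)$, which is not an upper bound. If $f$ clips $x_1$ to $[-1,1]$ and $\lambda_1\to\infty$, this expression tends to zero while $I(X;Y)$ has a positive limit.

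\subsection{Linking Mutual Information to the FIM}

We introduce two auxiliary views of the input. The information left after seeing the first view is bounded by counting outputs, and the information left after seeing the second is bounded by counting inputs.

\begin{lemma}[Two Views]
\label{lem:views}
If $(S,Z)\to X\to Y$ is a Markov chain, then
\[
I(X;Y)\le I(X;Y|S)+I(X;Y|Z)+I(S;Z).
\]
\end{lemma}

\begin{proof}
The chain rule gives $I(X;Y)=I(X;Y|S)+I(S;Y)$ and $I(S;Y)\le I(S;Z)+I(S;Y|Z)$. Data processing gives $I(S;Y|Z)\le I(X;Y|Z)$.
\end{proof}

The views can be chosen so that the three terms add up to a sharp bound.

\begin{theorem}[Information Bound with $m$ Outputs]
\label{thm:fisher}
Under Assumption~\ref{ass:channel}, let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and suppose that $\bar G$ is finite. Let $a$ be the diagonal of $\Sigma^{1/2}\bar G\Sigma^{1/2}$ in any orthonormal basis, for example its vector of eigenvalues. Then
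\[
I(X;Y)\le\Gamma_m(a).
\]
Equality holds only if $f$ is affine.
\end{theorem}

\begin{proof}
Order the basis so that $a$ is sorted, and let $O$ have the basis vectors as columns. Write $X=\Sigma^{1/2}OV$ with $V$ standard Gaussian, and put $g(v)=f(\Sigma^{1/2}Ov)/\tau$. After rescaling, $Y=g(V)+N$ and $a_i=\E\|\partial_ig(V)\|^2$. Take $k$ and $b$ from Definition~\ref{def:pool}. If $b=0$, then $a_i=0$ for $i>k$, and the theorem is Lemma~\ref{lem:basic}(b). Assume that $b>0$.

For $i\le k$ we have $a_i>b$, so there are angles $\alpha_i,\beta_i\in(0,\pi/2)$ with
\[
a_i\sin^2\alpha_i=b,\qquad \tan\alpha_i\tan\beta_i=\frac1{1+a_i}.
\]
The first condition is the reverse water-filling rule of rate--distortion theory \cite{cover}. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussians, independent of $(V,N)$, and define
\[
S_i=V_i\cos\alpha_i+\xi_i\sin\alpha_i,\qquad Z_i=V_i\cos\beta_i-\xi_i\sin\beta_i .
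\]
The two views are $S=(S_1,\dots,S_k)$ and $Z=(Z_1,\dots,Z_k,V_{k+1},\dots,V_n)$.

Given $S$, the coordinates of $V$ are independent Gaussians, with variance $\sin^2\alpha_i$ for $i\le k$ and variance $1$ for $i>k$. By \eqref{eq:poincare},
\begin{equation}
\label{eq:condvar}
\E\Var(g(V)|S)\le\sum_{i\le k}a_i\sin^2\alpha_i+\sum_{i>k}a_i=mb .
\end{equation}
Lemma~\ref{lem:basic}(a) therefore gives
\begin{equation}
\label{eq:first}
I(V;Y|S)\le\frac m2\log(1+b).
\end{equation}

Given $Z$, only $V_1,\dots,V_k$ are random. They are independent Gaussians with variances $\sin^2\beta_i$. Applying Lemma~\ref{lem:basic}(b) conditionally, and then Jensen's inequality, gives
\begin{equation}
\label{eq:second}
I(V;Y|Z)\le\frac12\sum_{i\le k}\log(1+a_i\sin^2\beta_i).
\end{equation}

The correlation of $S_i$ and $Z_i$ is $\cos(\alpha_i+\beta_i)$, so $I(S;Z)=-\frac12\sum_{i\le k}\log\sin^2(\alpha_i+\beta_i)$. Write $x=\tan\alpha_i$ and $y=\tan\beta_i$. Since $1+a_i=1/(xy)$,
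\begin{align*}
(1+a_i\sin^2\alpha_i)(1+a_i\sin^2\beta_i)
&=\cos^2\alpha_i\cos^2\beta_i\,\Big(1+\frac xy\Big)\Big(1+\frac yx\Big)\\
&=\cos^2\alpha_i\cos^2\beta_i\,\frac{(x+y)^2}{xy}
=(1+a_i)\sin^2(\alpha_i+\beta_i).
\end{align*}
Consequently,
\begin{equation}
\label{eq:third}
I(S;Z)=\frac12\sum_{i\le k}\log\frac{1+a_i}{(1+b)(1+a_i\sin^2\beta_i)}.
\end{equation}
Adding \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} in Lemma~\ref{lem:views} yields
\[
I(X;Y)\le\frac12\sum_{i\le k}\log(1+a_i)+\frac{m-k}2\log(1+b)=\Gamma_m(a).
\]

Equality requires equality in \eqref{eq:condvar}, and hence throughout \eqref{eq:poincare} for almost every value of $S$. The conditional law of $V$ given $S$ is nondegenerate on $\R^n$, so $g$ is affine.
\end{proof}

No concave function of $\bar G$ gives a better bound. To see this, fix any $\bar G\succeq0$ and let $a$ be the eigenvalues of $\Sigma^{1/2}\bar G\Sigma^{1/2}$. By majorization, $a$ is a convex combination of permutations of $(\hat a,0,\dots,0)$. In the same eigenbasis, each permutation is the whitened FIM of a linear encoder with $m$ outputs that transmits exactly $\Gamma_m(a)$. Any concave bound valid for these encoders is therefore at least $\Gamma_m(a)$ at $\bar G$.

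\subsection{Optimality under Jacobian Penalties}

We can now solve the penalized problem. Choose coordinates in which $\Sigma=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. For $p\in[0,\infty)^m$, the scaled principal component encoder
\[
f_p(x)=(\sqrt{p_1}\,x_1,\dots,\sqrt{p_m}\,x_m)
\]
transmits $\ell(p)=\frac12\sum_{i\le m}\log(1+\lambda_ip_i/\tau^2)$.

\begin{theorem}[Penalized Infomax Is Linear]
\label{thm:penalty}
Let $X\sim\mathcal N(0,\Sigma)$. Let $\Psi:[0,\infty)^m\to\R\cup\{+\infty\}$ be convex, lower semicontinuous and symmetric in its arguments. Suppose that $\ell-\Psi$ attains a finite maximum at $p$. Then $f_p$ is a global maximizer of \eqref{eq:penalized}, and every global maximizer is affine.
\end{theorem}

\begin{proof}
Since $\ell$ is strictly concave, $p$ is unique. If $i<j$ and $p_i<p_j$, exchanging these entries would preserve $\Psi$ and would not decrease $\ell$. Hence $p_1\ge\dots\ge p_m$. Define
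\[
w_i=\frac{\lambda_i}{2(\tau^2+\lambda_ip_i)}\quad(i\le m),\qquad
w_i=\frac{\lambda_i}{2(\tau^2+\lambda_mp_m)}\quad(i>m).
\]
The first $m$ of these numbers form the gradient of $\ell$ at $p$. For $s\in[0,\infty)^m$ and $0<t<1$, optimality and convexity give $\ell(p+t(s-p))-\ell(p)\le t(\Psi(s)-\Psi(p))$. Dividing by $t$ and letting $t\to0$, we obtain
\begin{equation}
\label{eq:subgradient}
\sum_{i\le m}w_i(s_i-p_i)\le\Psi(s)-\Psi(p).
\end{equation}

The sequence $w_1,\dots,w_n$ is nonincreasing. For $i<j\le m$ with $p_i>p_j$, this follows from \eqref{eq:subgradient} by taking $s$ to be $p$ with these two entries exchanged. When $p_i=p_j$, or when $m\le i<j$, it follows from $\lambda_i\ge\lambda_j$. Von Neumann's trace inequality now gives, for almost every $x$,
\begin{equation}
\label{eq:trace}
\sum_{i\le n}w_i\|\partial_if(x)\|^2=\tr\big(\diag(w)\nabla f(x)^\top\nabla f(x)\big)\le\sum_{i\le m}w_is_i(x).
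\end{equation}

Let $f$ have finite expected penalty. Since all $w_i$ are positive, \eqref{eq:subgradient} shows that $\bar G$ is finite. Apply Theorem~\ref{thm:fisher} with $a_i=\lambda_i\E\|\partial_if(X)\|^2/\tau^2$, and Lemma~\ref{lem:tangent} with $c_i=\lambda_ip_i/\tau^2$. Together with \eqref{eq:trace} and \eqref{eq:subgradient}, they give
\begin{align*}
I(X;Y)\le\Gamma_m(a)
&\le\ell(p)-\sum_{i\le m}w_ip_i+\sum_{i\le n}w_i\E\|\partial_if(X)\|^2\\
&\le\ell(p)-\Psi(p)+\E\Psi(s(X)).
\end{align*}
Thus $f_p$ is optimal. Any maximizer attains equality in Theorem~\ref{thm:fisher} and is therefore affine.
\end{proof}

For example, under the contractive penalty $\frac\theta2\E\|\nabla f(X)\|^2$ with $\theta>0$, the water-filling solution $p_i=(1/\theta-\tau^2/\lambda_i)_+$, $i\le m$, is optimal among all nonlinear encoders.

\subsection{Optimality of PCA among Lipschitz Encoders}

Under the Lipschitz constraint, the data need not be Gaussian.

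\begin{assumption}[Signal above a Noise Floor]
\label{ass:data}
In some orthonormal coordinates, $X=(S+\sigma W,\,R)\in\R^m\times\R^{n-m}$, where $\sigma>0$ and $S,W,R$ are independent. The signal $S$ has finite second moment and is otherwise arbitrary, and $W$ is standard Gaussian. The remainder $R$ has a positive density and, for some $\kappa\le1$, satisfies
\[
\Var(\varphi(R))\le\kappa\sigma^2\,\E\|\nabla\varphi(R)\|^2\qquad\text{for every Lipschitz }\varphi .
\]
\end{assumption}

Let $\Pi:\R^n\to\R^m$ keep the first $m$ coordinates. Since $\Cov(S+\sigma W)\succeq\sigma^2I$ and $\Cov(R)\preceq\kappa\sigma^2I$, the map $\Pi$ projects onto a leading principal subspace. The assumption covers two main cases.
\begin{itemize}
\item Every nondegenerate Gaussian satisfies it, with $\sigma^2=\lambda_m$ and $\kappa=\lambda_{m+1}/\lambda_m$.
\item Probabilistic PCA \cite{tipping} with at most $m$ latent variables satisfies it with $\kappa=1$, whatever their joint law. This includes mixtures of at most $m+1$ Gaussians with a common isotropic covariance, and noisy linear mixtures of at most $m$ sources.
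\end{itemize}

We first extend \eqref{eq:kp} to several layers of noise. The proof divides the signal among the layers in proportion to their noise variances. This allocation appears in privacy amplification by iteration \cite{feldman}, where it bounds the divergence between the outputs for two fixed inputs. Here it defines an auxiliary view.

\begin{proposition}[Noisy Contractive Layers]
\label{prop:layers}
Let $U_0$ have finite second moment. For $1\le l\le L$, let $U_l=f_l(U_{l-1})+\tau_lN_l$, where $\tau_l>0$ and the $f_l$ are $1$-Lipschitz maps between Euclidean spaces of any dimensions. With $\bar\tau^2=\sum_l\tau_l^2$,
\[
I(U_0;U_L)\le C_{\bar\tau}(f_1(U_0))\le C_{\bar\tau}(U_0).
\]
\end{proposition}

\begin{proof}
The second inequality is \eqref{eq:kp}. We prove the first by induction on $L$. For $L=1$ it is an identity. For $L\ge2$, put $A=f_1(U_0)$, so that $I(U_0;U_L)=I(A;U_L)$. Let $\omega^2=\bar\tau^2-\tau_1^2$ and $\theta=\omega^2/\bar\tau^2$, and define
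\[
Z=U_1-\theta A=(1-\theta)A+\tau_1N_1 .
\]
Given $Z=z$, the vector $U_L$ is the output of $L-1$ layers with input $\theta A$ and first map $u\mapsto f_2(z+u)$. The noises of these layers are independent of $(A,Z)$. The induction hypothesis and \eqref{eq:kp} give $I(A;U_L|Z)\le I(A;Z'|Z)$, where $Z'=\theta A+\omega N'$. Therefore
\[
I(A;U_L)\le I(A;Z)+I(A;U_L|Z)\le I(A;Z,Z').
\]
Since $(1-\theta)/\tau_1^2=\theta/\omega^2$, the Gaussian likelihood shows that $Z+Z'$ is a sufficient statistic for $A$. This sum is $A+\tau_1N_1+\omega N'$, so $I(A;Z,Z')=C_{\bar\tau}(A)$.
\end{proof}

Our main theorem solves \eqref{eq:constrained}. Its last part uses the maximal correlation $\rho$ of $S$ and $X$. This is the least $\rho\ge0$ such that $\Var(\E[\varphi(X)|S])\le\rho^2\Var(\varphi(X))$ for all square-integrable $\varphi$.

\begin{theorem}[Nonlinear Infomax Is PCA]
\label{thm:main}
Under Assumptions~\ref{ass:channel} and~\ref{ass:data}, let $f$ be $1$-Lipschitz and let $Y^*=\Pi X+\tau N$.
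\begin{enumerate}
\item[(a)] PCA retains the most information about both the data and the signal:
\[
I(X;Y)\le I(X;Y^*),\qquad I(S;Y)\le I(S;Y^*).
\]
\item[(b)] If $\kappa<1$, then $I(X;Y)=I(X;Y^*)$ if and only if $f(x)=O\Pi x+c$ for an orthogonal matrix $O$ and a vector $c$.
\item[(c)] If $\kappa<1$ and $\rho<1$, there is an orthogonal matrix $O$ such that
\[
\E\|\nabla f(X)-O\Pi\|^2\le\frac{8(1+\tau^2/\sigma^2)}{1-\max(\kappa,\rho^2)}\,\big(I(X;Y^*)-I(X;Y)\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $R$ is independent of $S$, we have $I(S;Y)\le I(S;Y|R)$. Given $R=r$, the output $Y$ arises from $S$ through two layers. The first is the identity with noise $\sigma W$, and the second is $f(\cdot,r)$ with noise $\tau N$. Proposition~\ref{prop:layers} gives
\begin{equation}
\label{eq:signal}
I(S;Y)\le C_{\sqrt{\sigma^2+\tau^2}}(S)=I(S;Y^*).
\end{equation}

Next we bound $I(X;Y|S)$. Write $J=\nabla f(X)=[J_1\ J_2]$, where $J_1$ consists of the first $m$ columns. Put $T=S+\sigma W$ and $\bar f(t)=\E f(t,R)$. Then $\bar f$ is Lipschitz, $\nabla\bar f(T)=\E[J_1|S,W]$, and
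\[
\E\Var(f(X)|S)=\E\Var(f(X)|S,W)+\E\Var(\bar f(T)|S).
\]
By Assumption~\ref{ass:data}, the first term is at most $\kappa\sigma^2\E\|J_2\|^2$. By \eqref{eq:poincare} and Jensen's inequality, the second is at most
\[
\frac{\sigma^2}2\Big(\E\|J_1\|^2+\E\big\|\E[J_1|S]\big\|^2\Big)
=\sigma^2\Big(\E\|J_1\|^2-\frac12\E\Var(J_1|S)\Big).
\]
Thus $\E\Var(f(X)|S)\le\sigma^2(m-D)$, where
\begin{equation}
\label{eq:D}
D=\big(m-\E\|J\|^2\big)+(1-\kappa)\E\|J_2\|^2+\frac12\E\Var(J_1|S).
\end{equation}
The matrix $J$ has $m$ rows and operator norm at most one, so $\|J\|^2\le m$. All three terms of $D$ are therefore nonnegative.

We have $I(X;Y)=I(S;Y)+I(X;Y|S)$, and the same identity holds for $Y^*$, with $I(X;Y^*|S)=\frac m2\log(1+\sigma^2/\tau^2)$. By \eqref{eq:signal} and Lemma~\ref{lem:basic}(a),
\begin{equation}
\label{eq:deficit}
I(X;Y^*)-I(X;Y)\ge-\frac m2\log\Big(1-\frac{\sigma^2D}{m(\sigma^2+\tau^2)}\Big)\ge\frac{\sigma^2D}{2(\sigma^2+\tau^2)}\ge0 .
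\end{equation}

(b) Rigid motions of the output preserve information. Conversely, equality in (a) forces $D=0$. Then $J_2=0$, $\|J_1\|^2=m$ and $J_1=\E[J_1|S]$ almost surely. Fix a value of $S$ for which these identities hold conditionally. The conditional law of $X$ has a positive density on $\R^n$, so $\nabla f=[O\ 0]$ almost everywhere for a constant matrix $O$. Its singular values are at most one and their squares sum to $m$. Hence $O$ is orthogonal, and $f(x)=O\Pi x+c$.

(c) Let $M=\E J_1$, and let $O$ be an orthogonal polar factor of $M$. The singular values of $M$ lie in $[0,1]$, so
\[
\tr(O^\top M)\ge\|M\|^2=\E\|J\|^2-\E\|J_2\|^2-\Var(J_1).
\]
It follows that
\begin{align*}
\E\|J-O\Pi\|^2&=\E\|J\|^2+m-2\tr(O^\top M)\\
&\le\big(m-\E\|J\|^2\big)+2\E\|J_2\|^2+2\Var(J_1).
\end{align*}
The definition of $\rho$, applied to each entry, gives $(1-\rho^2)\Var(J_1)\le\E\Var(J_1|S)$. By \eqref{eq:D}, the last display is at most $4D/(1-\max(\kappa,\rho^2))$. Now apply \eqref{eq:deficit}.
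\end{proof}

For Gaussian data, the theorem gives
\[
\max_{f:\R^n\to\R^m,\ \mathrm{Lip}(f)\le1}I(X;f(X)+\tau N)=\frac12\sum_{i=1}^m\log\Big(1+\frac{\lambda_i}{\tau^2}\Big),
\]
and part (c) holds with $\rho^2=1-\lambda_m/\lambda_1$ whenever $\lambda_{m+1}<\lambda_m$.

The result extends to deep networks with $1$-Lipschitz layers and Gaussian noise after each layer. Suppose that the first layer has $m$ units. Proposition~\ref{prop:layers} and Theorem~\ref{thm:main} bound the information at the output by $C_{\bar\tau}(\Pi X)$, however wide the later layers are. PCA followed by identity layers attains this value.

\subsection{Necessity of the Assumptions}

One extra signal dimension is enough for nonlinearity to help.

\begin{proposition}[Signals of Dimension $m+1$]
\label{prop:simplex}
For every $m\ge1$, there are data $X=S+\sigma W$ in $\R^{m+1}$, with $W$ standard Gaussian and independent of $S$, and a noise level $\tau$, such that some $1$-Lipschitz encoder with $m$ outputs transmits more information than every affine one.
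\end{proposition}

\begin{proof}
Let $S$ be uniform on the $m+2$ vertices of a regular simplex with unit edges. Then $\Cov(S)=I/(2(m+2))$. By Lemma~\ref{lem:basic}(a), every affine $1$-Lipschitz encoder satisfies
\[
2\tau^2I(X;Y)\le\frac m{2(m+2)}+m\sigma^2 .
\]
Now map the vertices onto the $m+1$ vertices of a regular simplex with unit edges in $\R^m$, identifying one pair. By Kirszbraun's theorem, this extends to a $1$-Lipschitz map $f$. If $S'$ is an independent copy of $S$, then
\[
\Var(f(S))=\frac12\Pr\big(f(S)\ne f(S')\big)=\frac{m(m+3)}{2(m+2)^2}>\frac m{2(m+2)} .
\]
For small $\sigma$, the variance of $f(X)$ therefore exceeds the affine bound above. Finally, $2\tau^2C_\tau(U)\to\Var(U)$ as $\tau\to\infty$ for every $U$ with finite second moment \cite{guo}. Take $\tau$ large.
\end{proof}

The fixed noise level also matters. With one output, $X\sim\mathcal N(0,I_n)$ and $\tr\bar G\le B$, Theorem~\ref{thm:fisher} gives $I(X;Y)\le\frac12\log(1+B)$. A unit that controls its own variance can transmit asymptotically $n$ times as much.

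\begin{proposition}[Input-Dependent Noise]
\label{prop:hetero}
Fix $n$ and let $X\sim\mathcal N(0,I_n)$. For arbitrarily large $B$, there is a scalar channel $Y=\mu(X)+\omega(X)N$, with $\mu$ and $\log\omega$ Lipschitz, whose FIM has trace at most $B$ almost everywhere and which satisfies
\[
I(X;Y)\ge\frac n2\log B-O(\log\log B).
\]
\end{proposition}

\begin{proof}
Apply the Gaussian distribution function to each coordinate. This is a $1$-Lipschitz map that sends $X$ to a uniform point $u$ of the unit cube. For an integer $k\ge3$, divide the cube into $K=k^n$ equal subcubes, and let $j\in\{1,\dots,K\}$ index the one containing $u$. Let $r$ be the distance from $u$ to the boundary of that subcube. Define
\[
\chi=\min\{1,\,rk\log k\},\qquad \mu=\frac jK\min\{1,2\chi\},\qquad \omega=K^{-2(2\chi-1)_+}.
\]
Both $\mu$ and $\log\omega$ are Lipschitz, because $\chi$ vanishes on the boundaries of the subcubes. The trace of the FIM is $\|\nabla\mu\|^2/\omega^2+2\|\nabla\log\omega\|^2$. Where $\chi\le\frac12$ we have $\omega=1$, and where $\chi>\frac12$ the mean is locally constant. Hence the trace is at most $B=32n^2k^2\log^4k$ almost everywhere.

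We have $\Pr(\chi<1)\le2n/\log k$. When $\chi=1$, we have $KY=j+N/K$, so rounding recovers $j$ except with probability at most $4/K^2$. Fano's inequality gives $I(X;Y)\ge I(j;Y)\ge n\log k-2n^2-2$, which proves the claim.
\end{proof}

\section{Discussion and Conclusion}

Linsker's solution remains optimal when linearity is replaced by a bound on the gain. For Gaussian data, and for any signal of dimension at most $m$ in isotropic Gaussian noise, no $1$-Lipschitz encoder with $m$ outputs transmits more information than PCA. Under the gap conditions of Theorem~\ref{thm:main}(c), every nearly optimal encoder has nearly the Jacobian of PCA, up to an orthogonal change of output coordinates.

The results also separate mutual information from its covariance surrogate. Two rectifiers applied to the leading principal component can have a larger log-determinant of covariance than two-dimensional PCA, although they never transmit more information. A full-rank covariance alone therefore does not show that a nonlinear encoder uses its outputs well.

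\subsection{Limitations and Future Work}

Our theorems concern population optima and say nothing about training dynamics or finite samples. They assume isotropic Gaussian output noise. Units with unequal fixed noise levels, or with Poisson noise, are not covered. Theorem~\ref{thm:penalty} requires convexity in the squared singular values, which excludes the nuclear norm of the Jacobian. Finally, Proposition~\ref{prop:simplex} shows that the optimum can be nonlinear when the signal has more than $m$ dimensions, and we do not characterize it in that regime.

\end{document}
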